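# Off-Policy Reinforcement Learning with Long-Range Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process fitted Q-iteration (GP-FQI) is known to converge on sparsified data sets of any size if the kernel decays exponentially and the noise parameter is large enough. The decay that is actually required is determined here for Gaussian scale mixtures on $\mathbb R^d$ with a regularly varying tail $r^{-p}$. The threshold is the Newtonian exponent $p=d-2$, two powers below summability. For $p>d-2$, one finite noise level makes the GP an exact averager on every dictionary. For $p<d-2$, GP-FQI can diverge at every noise level and every positive discount, and the order of the noise needed for $N$ points is found. For the rational quadratic kernel at $p=d-2$, the noise needed is bounded in $N$ but grows like $(1-\gamma)^{-1+o(1)}$ as the discount $\gamma$ tends to one.

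## 1 Introduction

Off-policy reinforcement learning (RL) with function approximation can diverge [1]. Chowdhary, Liu, Grande, Walsh, How and Carin [4] showed that the noise parameter $\omega^2$ of a Gaussian process (GP) can prevent this. Their Theorem 1 sets $\omega^2$ to about twice the largest row sum of the kernel matrix. Their Theorem 2 shows that, for exponentially decaying kernels, one finite $\omega^2$ serves all data sets that pass a linear independence test.

That argument applies whenever the row sums stay bounded, which for a tail $r^{-p}$ means $p>d$. Some standard kernels fail this condition. The rational quadratic kernel $(1+r^2)^{-1}$ fails it already in the plane. For such kernels it is unclear whether the algorithm breaks down or only the proof.

In this paper we ask how slowly a kernel may decay before no finite noise level works. For the rational quadratic family $(1+r^2)^{-p/2}$ and $N$ stored points, the answer is as follows.

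| Tail | $\omega^2$ from the row-sum bound | $\omega^2$ needed in the worst case |
|---|---|---|
| $p>d$ | $O(1)$ | $O(1)$ |
| $d-2<p\le d$ | $N^{1-p/d}$, or $\log N$ if $p=d$ | $O(1)$, uniformly in $\gamma$ |
| $p=d-2$ | $N^{2/d}$ | $(1-\gamma)^{-1+o(1)}$, to serve all $N$ |
| $p<d-2$ | $N^{1-p/d}$ | order $N^{1-p/d}$, for each $\gamma>0$ |

Thus $(1+r^2)^{-1}$ can be stabilized for all discounts at once when $d\le3$, only for discounts bounded away from one when $d=4$, and for no positive discount when $d\ge5$.

The range $d-2<p<d$ has a further benefit. With a summable kernel, the stabilizing noise shrinks predictions toward zero. In this range, constants are reproduced asymptotically inside large covered regions, however large the fixed noise is.

## 2 Background

We consider a Markov decision process (MDP) with bounded rewards, finitely many actions and discount $\gamma\in(0,1)$. State-action pairs are encoded as GP inputs $z\in\mathbb R^d$. The letters $c,C$ denote positive constants that do not depend on the data set.

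### 2.1 Reinforcement Learning

Given transitions $(z_i,r_i,s_i')_{i\le N}$ and regression weights $w_i(z)$, fitted Q-iteration repeats the map

$$(TQ)(z)=\sum_i w_i(z)\Big(r_i+\gamma\max_aQ(s_i',a)\Big). \tag{1}$$

The regression is an *averager* if $w_i(z)\ge0$ and $\sum_iw_i(z)\le1$ for all $z$. In that case $T$ is a monotone $\gamma$-contraction in the supremum norm [8]. We say that the iteration *diverges* if $\|T^t0\|_\infty\to\infty$.

### 2.2 Related Work

The closest result is Theorem 2 of [4]. We keep its setting and its observation that the independence test separates the stored points. Gordon [8] and Lizotte [11] obtain convergence by restricting the regression method. In contrast, we leave GP regression unchanged and show when it is already an averager.

The quantity $\sup_z\|w(z)\|_1$ is a Lebesgue constant. It is bounded for Sobolev-type interpolation at quasi-uniform points on closed manifolds [9] and on intervals [7]. It is at most one for the exponential and Brownian bridge kernels in one dimension [16]. Maran and Szepesvári [12] bound it for kernel ridge regression under spectral assumptions. Here the kernel need not be integrable, the domain is unbounded, and the point sets may have holes of any shape.

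Buhmann [3] showed that non-integrable radial functions can reproduce polynomials on infinite lattices. He derived the tails of the cardinal functions from the singularity of the symbol, and our lattice computation at $p=d-2$ follows that idea.

The exponent $d-2$ is classical in potential theory, where the Riesz kernels $|x|^{-p}$ with $d-2\le p<d$ obey the domination principle [10]. The matrix counterpart is the theory of inverse M-matrices [6]. These results do not apply directly to a smooth kernel sampled at irregular points. Lemma 1 makes that step, starting from the equivalent kernel of Silverman [15]; see also [13, §7.1].

### 2.3 Gaussian Processes

We use a zero-mean GP with covariance $k(x-y)$, where

$$k(x)=\varphi(|x|),\qquad \varphi(r)=\int_{(0,\infty)}e^{-sr^2}\mu(ds),\qquad \lim_{r\to\infty}\frac{\varphi(tr)}{\varphi(r)}=t^{-p}\quad(t>0). \tag{2}$$

Here $\mu$ is a probability measure and $p>0$. Rational quadratic kernels of every shape and length scale have this form [13].

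We use three standard facts about a function $f$ that is regularly varying with index $\alpha$ [2, §1.5].

- The limit $f(tr)/f(r)\to t^\alpha$ is locally uniform in $t>0$.
- For large $r$ and $tr$, this ratio is at most $C_\epsilon\max(t^{\alpha-\epsilon},t^{\alpha+\epsilon})$ (Potter's bound).
- The integral $\int_1^rf$ is asymptotic to $rf(r)/(\alpha+1)$ if $\alpha>-1$, and is slowly varying if $\alpha=-1$ (Karamata's theorem).

For inputs $Z=(z_1,\dots,z_N)$, put $K=(k(z_i-z_j))_{ij}$ and $\mathbf k(z)=(k(z_i-z))_i$. GP-FQI is (1) with

$$w(z)=(K+\omega^2I)^{-1}\mathbf k(z),\qquad\omega>0.$$

Let $\sigma^2\le1$ be the posterior variance at $z$. Appending $z$ to $Z$ changes the weights at $z$ to

$$\Big(\tfrac{\omega^2}{\omega^2+\sigma^2}\,w(z),\ \tfrac{\sigma^2}{\omega^2+\sigma^2}\Big). \tag{3}$$

Fix $\beta_{tol}\in(0,1)$. A finite list $Z$ is a *dictionary* if it passes the linear independence test of [5]: each point has noiseless conditional variance greater than $\beta_{tol}$ given its predecessors. As in Theorem 2 of [4], the GP is trained on the dictionary points.

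Every dictionary is $\delta$-separated, where $\varphi(\delta)^2=1-\beta_{tol}$. Indeed, one predecessor at distance $r$ already reduces the variance to $1-\varphi(r)^2$.

Conversely, there is $h$ such that every finite $h$-separated set is a dictionary. Choose $s_0>0$ and $\epsilon>0$ with $(1-\epsilon)\mu[s_0,\infty)>\beta_{tol}$. For large $h$, all Gaussian kernel matrices with $s\ge s_0$ have off-diagonal row sums at most $\epsilon$. Hence $K\succ\beta_{tol}I$, and each conditional variance exceeds $\beta_{tol}$. We fix this $h$.

## 3 Batch Off-Policy RL with a Long-Range GP

Let $\Lambda(\omega)$ be the supremum of $\|w(z)\|_1$ over all dictionaries and all $z\in\mathbb R^d$. This number determines the critical discount.

**Proposition 1.** *If $\gamma\Lambda(\omega)<1$, then $T$ is a contraction on every dictionary. If $\gamma\|w(z)\|_1>1$ for some $z$ and some dictionary of size $n$, then GP-FQI diverges on a dictionary of size $2n$, in a deterministic MDP with rewards in $[-1,1]$.*

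*Proof.* The first claim is immediate from (1).

For the second, choose $y_i\in\{\pm1\}$ with $y_iw_i(z)=|w_i(z)|$. Give $z_i$ the label $y_i$, and give its reflection $v-z_i$ the label $-y_i$. As $|v|\to\infty$, the covariance between the two copies vanishes. For large $|v|$ their union is therefore a dictionary, and the posterior mean $u$ of the labels has $\lambda:=u(z)>1/\gamma$. By symmetry, $u(v-z)=-\lambda$.

Use a single action. A state labelled $1$ pays $1$ and moves to $z$. A state labelled $-1$ pays $-1$ and moves to $v-z$. Other states are absorbing and pay nothing. Then $T^t0=a_tu$, where $a_0=0$ and $a_{t+1}=1+\gamma\lambda a_t$. Hence $a_t\to\infty$. □

If $z\in Z$, then every successor state in this construction is itself in the data.

### 3.1 Divergence below the Threshold

We start with a counter-example, whose data fill a thin slab.

**Theorem 1.** *Let $p<d-2$. For each $\gamma\in(0,1)$ there are $c,C>0$ such that the following hold for all large $N$.*

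1. *If $\omega^2\le cN\varphi(N^{1/d})$, GP-FQI diverges on some dictionary with at most $N$ points.*
2. *If $\omega^2\ge CN\varphi(N^{1/d})$, then $T$ is a $\gamma$-contraction on every such dictionary.*

*In particular, $\Lambda(\omega)=\infty$ for every $\omega$.*

*Proof.* For $j\ge2$, the $j$th nearest dictionary point to any $z$ lies at distance at least $cj^{1/d}$. Karamata's theorem gives $\|\mathbf k(z)\|_1\le A:=CN\varphi(N^{1/d})$. Thus $\|w(z)\|_1\le A/(\omega^2-A)\le1$ when $\omega^2\ge2A$. This is the row-sum argument of [4], and it proves part 2.

For part 1, fix $\eta\in(0,\frac12)$ and set

$$D=[-\eta,\eta]\times[-1,1]^{d-1},\qquad Z=h\mathbb Z^d\cap RD,\qquad n=|Z|.$$

Let $g=\mathbf k(Re_1)-\mathbf k(-Re_1)$ and $b_i=\operatorname{sgn}(z_i\cdot e_1)/n$. Reflection symmetry and the Cauchy–Schwarz inequality give

$$2\|w(Re_1)\|_1\|g\|_\infty\ \ge\ g^T(K+\omega^2I)^{-1}g\ \ge\ \frac{(b^Tg)^2}{b^TKb+\omega^2/n}. \tag{4}$$

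Write $x=z_i/R$. As $R\to\infty$, uniformly in $i$,

$$g_i/\varphi(R)=|x-e_1|^{-p}-|x+e_1|^{-p}+o(1).$$

The main term is $x_1$ times a function that lies between two positive constants independent of $\eta$. For large $R$, therefore, $\|g\|_\infty\le C\eta\varphi(R)$ and $b^Tg\ge c\eta\varphi(R)$.

Next, for independent uniform points $X,Y$ of $D$,

$$\frac{b^TKb}{\varphi(R)}\longrightarrow E(\eta):=\mathbb E\big[\operatorname{sgn}X_1\operatorname{sgn}Y_1\,|X-Y|^{-p}\big].$$

Indeed, pairs at distance at least $\epsilon R$ give convergent Riemann sums. Closer pairs contribute at most $C_\eta\epsilon^{d-p}$ in the limit, by Karamata's theorem.

Let $X',Y'$ denote the last $d-1$ coordinates, and put $\Psi(t)=\mathbb E(t^2+|X'-Y'|^2)^{-p/2}$. With $\zeta=\frac12\min(1,d-2-p)>0$,

$$0\le\Psi(0)-\Psi(t)\le C\int_0^{2\sqrt d}r^{d-2-p}\min(1,t^2/r^2)\,dr\le C|t|^{1+\zeta}.$$

The signs have mean zero, so the constant $\Psi(0)$ does not contribute to $E(\eta)$. Hence $E(\eta)\le C\eta^{1+\zeta}$. For large $R$, (4) now yields

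$$\|w(Re_1)\|_1\ge\frac{c\eta}{C\eta^{1+\zeta}+\omega^2/(n\varphi(R))}.$$

Choose $\eta$ small in terms of $\gamma$. The right side then exceeds $1/\gamma$ whenever $\omega^2\le c_\gamma n\varphi(R)$. Take $R$ to be a small fixed multiple of $N^{1/d}$, so that $2n\le N$ and $n\varphi(R)\asymp N\varphi(N^{1/d})$. Proposition 1 gives part 1.

Finally, $N\varphi(N^{1/d})\to\infty$ and $\gamma$ is arbitrary, so $\Lambda(\omega)=\infty$. □

For fixed $\omega$, the divergence does not rely on unobserved successor states. By (3), appending $Re_1$ to the dictionary retains at least a fraction $\omega^2/(1+\omega^2)$ of each old weight.

### 3.2 Convergence above the Threshold

For $d-2<p<d$ the row sums of $K$ are still unbounded, so we work with the signs of the weights.

Let $S=\hat k$ be the spectral density, where $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. For $\kappa>0$, the *equivalent kernel* $\nu$ is defined by

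$$\hat\nu=\frac{S}{S+\kappa}.$$

It gives the regression weights for data spread uniformly over $\mathbb R^d$. The next lemma transfers positivity from this one idealized design to all separated designs.

**Lemma 1.** *Let $k>0$ be any stationary kernel with an integrable spectral density, such that $k(x+y)/k(y)\to1$ as $|y|\to\infty$ for each $x$. Suppose that for some $\kappa$ and $H$,*

$$0<\nu(x)\le H\nu(y)\quad\text{whenever }|x-y|\le\delta/2. \tag{5}$$

*Let $v_\delta$ be the volume of a ball of radius $\delta/2$. If $\omega^2\ge4\kappa H^2/v_\delta$, then the GP is an averager on every finite $\delta$-separated set.*

*Proof.* Since $\nu>0$ and $\hat\nu\le1$, we have $\int\nu\le1$. Also $\kappa\sum_{n=1}^M\hat\nu^n=S(1-\hat\nu^M)\to S$ in $L^1$. Hence, uniformly,

$$k=\kappa\sum_{n\ge1}\nu^{*n}. \tag{6}$$

Let $\mathcal C$ be the cone of bounded measurable $f>0$ satisfying $f(x)\le2Hf(y)$ for $|x-y|\le\delta/2$. Define

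$$Jf=\nu*f-\frac\kappa{\omega^2}\sum_i\nu(\cdot-z_i)f(z_i).$$

For $f\in\mathcal C$,

$$\nu(x-z_i)f(z_i)\le\frac{2H^2}{v_\delta}\int_{|y-z_i|<\delta/2}\nu(x-y)f(y)\,dy.$$

These balls are disjoint, so $\frac12\nu*f\le Jf\le\nu*f$. The function $\nu*f$ inherits (5) with the same constant $H$. Therefore $Jf\in\mathcal C$.

Now put $f_y=\sum_{n\ge0}J^n\big(\kappa\nu(\cdot-y)\big)$. By (6), we have $0<f_y\le k(\cdot-y)$ and $f_y\in\mathcal C$. Moreover,

$$f_y=\kappa\nu(\cdot-y)-\frac\kappa{\omega^2}\sum_i\nu(\cdot-z_i)f_y(z_i)+\nu*f_y.$$

Substitute this identity repeatedly into its last term. The remainder $\nu^{*M}*f_y$ is bounded by a tail of (6), so

$$f_y(x)=k(x-y)-\omega^{-2}\sum_ik(x-z_i)f_y(z_i). \tag{7}$$

Evaluating (7) on $Z$ shows that $w_i(y)=f_y(z_i)/\omega^2>0$. Since $f_y>0$, (7) also gives $\sum_iw_i(y)k(x-z_i)<k(x-y)$. Divide by $k(x)$ and let $|x|\to\infty$ to obtain $\sum_iw_i(y)\le1$. □

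**Lemma 2.** *For a kernel (2) with $d-2<p\le d$, condition (5) holds for some $\kappa$ and $H$.*

The proof is in Appendix A.1.

**Theorem 2.** *Let $p>d-2$. There is a finite $\omega_0$, depending only on $k$, $d$ and $\beta_{tol}$, such that the GP is an averager on every dictionary whenever $\omega\ge\omega_0$. Hence $T$ is a monotone $\gamma$-contraction for every MDP and every $\gamma<1$.*

*Proof.* For $p\le d$, combine Lemmas 1 and 2.

For $p>d$, separation gives a uniform bound $\|\mathbf k(z)\|_1\le A$. Also $\varphi(r/2)\le A'\varphi(r)$ for some $A'\ge1$ and all $r$. One of $|z_i-z_j|$ and $|z_j-z|$ is at least $|z_i-z|/2$, so $K\mathbf k(z)\le2AA'\mathbf k(z)$ entrywise. If $\omega^2\ge4AA'$, the Neumann series gives

$$\tfrac13\mathbf k(z)\le\omega^2w(z)\le\tfrac43\mathbf k(z).$$

The weights are therefore positive, with sum less than one. □

**Remark.** Regular variation cannot be replaced by the bound $\varphi(r)=O(r^{-p})$ for any $0<p<d$. Take $\varphi(r)=\sum_ja_je^{-r^2/R_j^2}$, with $R_j=2^{2^j}$ and $a_j\propto R_j^{-p}$. This kernel satisfies the bound, and $\varphi(R_jt)/a_j\to e^{-t^2}$. Its lattice sum over $|x|\le\epsilon R_j$ is at most $a_jR_j^d(C\epsilon^d+o(1))$. The slab argument therefore applies along $R=R_j$, with $E(\eta)=O(\eta^2)$, and gives $\Lambda(\omega)=\infty$.

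For summable kernels, stability comes with shrinkage. If $\|K\|_\infty\le A$, the total weight averaged over the dictionary points is

$$N^{-1}\mathbf 1^TK(K+\omega^2I)^{-1}\mathbf 1\le A/(A+\omega^2),$$

however large the dictionary is. The next theorem shows that long-range kernels avoid this loss.

**Theorem 3.** *Let $d-2<p<d$, and fix $\omega\ge\omega_0$, with $\omega_0$ supplied by Lemmas 1 and 2. For all $\ell,\epsilon>0$ there is $R$ with the following property. If each point of the ball $B(z,R)$ is within distance $\ell$ of the dictionary, then $1-\epsilon\le\sum_iw_i(z)\le1$.*

*Proof.* Put $q=1-\sum_iw_i\in[0,1]$, so that $q=1-\omega^{-2}\sum_ik(\cdot-z_i)q(z_i)$. Since $k$ is not integrable, (6) forces $\int\nu=1$. Using $k-\nu*k=\kappa\nu$, we obtain $q=Jq$.

By (7), $f_y(x)$ is the posterior covariance, so it is symmetric in $x$ and $y$. Thus $q(x)=\lim_{|y|\to\infty}f_y(x)/k(y)$, and $q$ inherits the inequality that defines $\mathcal C$. Chaining that inequality and (5) gives

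$$\frac{\kappa}{\omega^2}\nu(x-z_i)q(z_i)\ge\theta\int_{B(z_i,\ell)}\nu(x-y)q(y)\,dy,$$

where $\theta\in(0,1)$ does not depend on the dictionary. Hence $q\le\nu*\big((1-\theta1_{B(z,R)})q\big)$.

Iterating $n$ times bounds $q(z)$ by $(1-\theta)^n$ plus the probability that a random walk from $z$ with step density $\nu$ leaves $B(z,R)$ within $n$ steps. Choose $n$ large, and then $R$ large. □

### 3.3 The Critical Kernel

In Theorem 2, as in [4], the sufficient noise does not depend on the discount. At the threshold, the rational quadratic kernel loses this property.

**Theorem 4.** *Let $d\ge3$ and $\varphi(r)=(1+r^2)^{-(d-2)/2}$. For every $\epsilon>0$,*

$$\Lambda(\omega)\ge1+c_\epsilon(1+\omega)^{-2-\epsilon}\quad\text{for all }\omega>0,$$

$$\Lambda(\omega)\le1+C\omega^{-2}\log\omega\quad\text{for all large }\omega.$$

*Consequently, the infimum of those $\omega^2$ for which GP-FQI converges on every dictionary in every MDP is $(1-\gamma)^{-1+o(1)}$ as $\gamma\to1$.*

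*Proof.* The two bounds are proved in Appendix A.2. The last statement follows from them by Proposition 1. □

## 4 Online Learning with a Long-Range GP

Suppose that transitions arrive one at a time, and that those failing the independence test are discarded. The batch sequential method of [4] reruns GP-FQI after each admission. A cheaper variant computes each target $r+\gamma\max_aQ(s',a)$ once, on admission, and keeps it.

**Corollary 1.** *Let $p>d-2$, $\omega\ge\omega_0$ and $|r|\le r_{\max}$. Under any sampling policy, every run of the batch sequential method converges. The variant with stored targets, started from zero, satisfies $\|Q\|_\infty\le r_{\max}/(1-\gamma)$ at all times.*

*Proof.* The stored inputs always form a dictionary, so Theorem 2 applies at each step. If all earlier estimates obey the bound, so do all stored targets. An averager preserves that bound. □

## 5 Conclusions

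For Gaussian scale mixtures with regularly varying tails, a fixed noise level stabilizes GP-FQI above the Newtonian exponent and cannot do so below it. The row-sum prescription has the right order when $p<d-2$, and is too large by a polynomial factor when $d-2<p<d$.

These are worst-case results. The counter-examples span many length scales, and we have not optimized $\omega_0$. At $p=d-2$ we have treated only the rational quadratic kernel. Sparse updates that keep absorbing rejected samples, as in [5], reduce the effective noise over time and are not covered.

## Appendices

## A Convergence Proofs

### A.1 Positivity of the Equivalent Kernel

*Proof of Lemma 2.* Put $a=(d-p)/2\in[0,1)$. We have $S(\xi)=F(|\xi|^2)$, where

$$F(\lambda)=\int(\pi/s)^{d/2}e^{-\lambda/(4s)}\mu(ds).$$

Both $F$ and $G=-F'$ are completely monotone.

**Behaviour at zero.** By Karamata's Tauberian theorem [2, §1.7], (2) implies that $\mu(0,s]$ is regularly varying at zero with index $p/2$. Let $g(t)=\frac14\pi^{d/2}t^{-d/2-1}e^{-1/(4t)}$. Integration by parts, Potter's bound and dominated convergence give

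$$G(\lambda)=-\lambda^{-d/2-1}\int_0^\infty g'(t)\,\mu(0,\lambda t]\,dt\ \sim\ C\lambda^{-d/2-1}\mu(0,\lambda]\qquad(\lambda\to0).$$

So $G$ has index $-a-1$ at zero. By Karamata's theorem, $F$ has index $-a$.

**Rescaling.** Integrating $\kappa G/(F+\kappa)^2$, evaluated at $|\xi|^2+|\xi'|^2$, over $\xi'\in\mathbb R^2$ gives $\pi\hat\nu(\xi)$. Let $r=|x|$ and $\lambda=r^{-2}$. After a change of scale,

$$\nu(x)=4\pi r^{-d-2}\frac{\kappa G(\lambda)}{(F(\lambda)+\kappa)^2}\,I(b_{r,\kappa}), \tag{8}$$

where

$$b_{r,\kappa}(t)=\frac{G(t\lambda)}{G(\lambda)}\left(\frac{F(\lambda)+\kappa}{F(t\lambda)+\kappa}\right)^2.$$

Here $I(b)$ is the inverse Fourier transform of $b(|\xi|^2)$ in $\mathbb R^{d+2}$, evaluated at $e_1$.

We claim that, for some $r_0$,

$$c\le I(b_{r,\kappa})\le C\qquad\text{for all }r\ge r_0,\ \kappa\ge1. \tag{9}$$

It suffices to show that every sequence with $r\to\infty$ and $\kappa\ge1$ has a subsequence along which $I(b_{r,\kappa})$ has a finite positive limit. Pass to a subsequence with $F(\lambda)/(F(\lambda)+\kappa)\to\theta\in[0,1]$. Then, pointwise,

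$$b_{r,\kappa}(t)\to b_\theta(t)=t^{a-1}\big(\theta+(1-\theta)t^a\big)^{-2}.$$

**Convergence of the transforms.** For $t\le1$, Potter's bound gives $b_{r,\kappa}(t)\le Ct^{-a-1-\epsilon}$. If $2\epsilon<p$, this bound is integrable near the origin of $\mathbb R^{d+2}$.

For $t\ge1$, we use two estimates. Every completely monotone $f$ satisfies $|u^nf^{(n)}(u)|\le C_nf(u/2)$. Also, Potter's bound gives, for all $u>0$,

$$\frac{F(u)+\kappa}{F(tu)+\kappa}\le\frac{F(u)+1}{F(tu)+1}\le Ct.$$

Together with $G(t\lambda/2)\le CG(\lambda)$, these yield $|t^nb_{r,\kappa}^{(n)}(t)|\le C_nt^2$. By the Arzelà–Ascoli theorem, all derivatives converge locally on $t\ge1$.

Split the Fourier integral with a smooth compactly supported cutoff equal to one on the unit ball. In the outer part, integrate by parts $d+7$ times in $\xi_1$. Dominated convergence applies to both parts, so $I(b_{r,\kappa})\to I(b_\theta)$, which is finite.

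**Positivity of the limit.** Since $0\le a<1$, the function $t^{a-1}$ is completely monotone and $\theta+(1-\theta)t^a$ is a Bernstein function. A negative power of a positive Bernstein function is completely monotone [14]. Hence $b_\theta$ is completely monotone. It also tends to zero at infinity.

Bernstein's theorem gives $b_\theta(t)=\int_{(0,\infty)}e^{-ut}\rho(du)$ for a nonzero positive measure $\rho$. Therefore

$$I(b_\theta)=\int(4\pi u)^{-(d+2)/2}e^{-1/(4u)}\rho(du)>0.$$

This proves (9).

**Small distances.** As $\kappa\to\infty$, we have $\kappa\hat\nu\to S$ in $L^1$, so $\kappa\nu\to k$ uniformly. Fix $\kappa\ge1$ so large that $\nu>0$ on $|x|\le r_0$. By (8) and (9), the continuous function $\nu$ is positive everywhere, and at infinity it is comparable to a regularly varying function. This implies (5). □

### A.2 The Critical Kernel

*Upper bound in Theorem 4.* We compare $k$ with a kernel that has the same leading tail and is an exact averager.

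Let $\Gamma(x)=|x|^{2-d}$, with $\hat\Gamma=b|\xi|^{-2}$. Define $k_0$ by

$$\hat k_0(\xi)=\frac{bd}{(1+|\xi|^2)^d-1}.$$

The difference $\hat\Gamma-\hat k_0$ is a smooth rational function, so $\Gamma-k_0$ decays faster than every power. At $\kappa=bd$, the equivalent kernel of $k_0$ has transform $(1+|\xi|^2)^{-d}$. It is a Matérn function, comparable to $(1+|x|)^{(d-1)/2}e^{-|x|}$, and so satisfies (5). By Lemma 1, $k_0$ gives an averager on $\delta$-separated sets at all large noise levels.

Computing $\Delta k$ shows that $k=\Gamma*\tau$, where $\tau$ is the probability density proportional to $(1+|x|^2)^{-(d+2)/2}$. Write $\tau=\tau_0+\tau_1$ with $\tau_1=\tau1_{|x|>\omega}$, and put $\eta=\int\tau_1\le C\omega^{-2}$. Then

$$k=(1-\eta)k_0+k_0*\tau_1+U,$$

$$U=\big[\Gamma*\tau_0-(1-\eta)\Gamma\big]+(1-\eta)(\Gamma-k_0)+(\Gamma-k_0)*\tau_1.$$

The first line shows that $U$ is bounded, uniformly in $\omega$. By Newton's shell theorem, the bracket equals

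$$\int_{|x|<|y|\le\omega}\tau(y)\big(|y|^{2-d}-|x|^{2-d}\big)\,dy.$$

This is $O(|x|^{-d})$ and vanishes for $|x|>\omega$. The other two terms of $U$ are $O(|x|^{-d-2})$ for $|x|\ge1$. Hence $\sum_i|U(z_i-x)|\le C\log\omega$ for every $x$ and every dictionary.

Let $w=w(z)$, and let $\chi$ be the signed measure with mass $1$ at $z$ and masses $-w_i$ at the $z_i$. The equations $\omega^2w_i=(k*\chi)(z_i)$ become

$$w=P\mathbf k_0(z)+\frac{1}{1-\eta}P\big[(k_0*\tau_1*\chi+U*\chi)|_Z\big],\qquad P=\Big(K_0+\frac{\omega^2}{1-\eta}I\Big)^{-1}.$$

The averager property says that $\|P\mathbf k_0(x)\|_1\le1$ for all $x$. Since $P=(1-\eta)\omega^{-2}(I-PK_0)$, it also gives $\|P\|_{1\to1}\le2\omega^{-2}$. Therefore

$$\|w\|_1\le1+C(\eta+\omega^{-2}\log\omega)(1+\|w\|_1).$$

For large $\omega$, rearranging proves the upper bound. □

*Lower bound in Theorem 4.* We show that some weights on the lattice $h\mathbb Z^d$ are negative.

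The spectral density is $S(\xi)=b\,\mathcal K_1(|\xi|)/|\xi|$, where $\mathcal K_1$ is the modified Bessel function. Its periodization $S_h(\xi)=h^{-d}\sum_{n\in\mathbb Z^d}S(\xi+2\pi n/h)$ is integrable on the torus and bounded away from zero. The expansion of $\mathcal K_1$ at zero gives

$$S_h(\xi)=b'\big(|\xi|^{-2}+\tfrac12\log|\xi|+q_0+O(|\xi|)\big),\qquad b'>0.$$

Let $m=S_h/(S_h+\omega^2)$, and let $W(x)$, $x\in h\mathbb Z^d$, be its Fourier coefficients. For a finite subset of the lattice, the weights at the origin minimize the torus average of $|1-\hat w|^2S_h+\omega^2|\hat w|^2$. Up to a constant, this is the average of $|\hat w-m|^2(S_h+\omega^2)$. Trigonometric polynomials are dense in this weighted $L^2$ space. So the weights converge coefficientwise to $W$ as the subsets exhaust the lattice.

Remove the origin from these subsets. By (3) and Fatou's lemma,

$$\Lambda(\omega)\ge\frac{\sum_{x\ne0}|W(x)|}{1-W(0)}.$$

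We may assume $W\in\ell^1$. Then $\sum_x W(x)=m(0)=1$. Also $W(0)>0$, and $1-W(0)$, the average of $1-m$, is at most $C\min(1,\omega^2)$. Writing $W^-$ for the negative part, we get

$$\Lambda(\omega)-1\ge\frac{c}{\min(1,\omega^2)}\sum_xW^-(x). \tag{10}$$

Fix $\epsilon\in(0,1)$ and a nonzero smooth even function $\psi$ supported in $1<|x|<2$, with $0\le\psi\le1$. Every polynomial integrates to zero against $\hat\psi$, so

$$\sum_xW(x)\psi(x/R)=-(2\pi)^{-d}\int\big(1-m(\xi/R)\big)\hat\psi(\xi)\,d\xi. \tag{11}$$

Put $\kappa=\omega^2/b'$. The following estimates hold as $R\to\infty$, uniformly for $0<\kappa\le R^{2-\epsilon}$.

Since $0\le 1-m\le C\kappa$ and $\hat\psi$ decays rapidly, the region $|\xi|>R^{\epsilon/4}$ contributes $o(\kappa R^{-4})$ to (11).

On the remaining region, set $t=|\xi|^2/R^2$ and $\kappa'=\kappa+q_0-\frac12\log R$. Then $|\kappa'|t\le CR^{-\epsilon/2}$, and

$$1-m(\xi/R)=\frac{\kappa t}{1+\kappa't}-\kappa t^2\Big(\tfrac12\log|\xi|+O(|\xi|/R)\Big)(1+o(1)).$$

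Expand the first term in powers of $\kappa't$ to a sufficiently high fixed order. The remainder contributes $o(\kappa R^{-4})$. So does the polynomial, because its integral against $\hat\psi$ over all of $\mathbb R^d$ is zero and its tail is negligible.

Away from the origin, the inverse transform of $\log|\xi|$ is a negative multiple of $|x|^{-d}$. Applying $\Delta^2$ shows that the inverse transform of $|\xi|^4\log|\xi|$ is a negative multiple of $|x|^{-d-4}$ there. Hence (11) equals $-\kappa R^{-4}(A_\psi+o(1))$ for some $A_\psi>0$.

It follows that $\sum_xW^-(x)\ge c\kappa R^{-4}$ for $R=\max(R_\epsilon,\kappa^{1/(2-\epsilon)})$, where $R_\epsilon$ is a large constant. Substituting in (10) gives

$$\Lambda(\omega)-1\ge c_\epsilon(1+\omega^2)^{1-4/(2-\epsilon)}.$$

Since $\epsilon$ is arbitrary, this is the stated bound. □

## References

[1] L. C. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

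[2] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[3] M. D. Buhmann. Multivariate cardinal interpolation with radial-basis functions. *Constructive Approximation*, 6:225–255, 1990.

[4] G. Chowdhary, M. Liu, R. Grande, T. Walsh, J. How, and L. Carin. Off-policy reinforcement learning with Gaussian processes. *IEEE/CAA Journal of Automatica Sinica*, 1(3), 2014.

[5] L. Csató and M. Opper. Sparse on-line Gaussian processes. *Neural Computation*, 14(3):641–668, 2002.

[6] C. Dellacherie, S. Martínez, and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[7] T. Ehring, M.-P. Vogel, and B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262, 2025.

[8] G. J. Gordon. Stable function approximation in dynamic programming. In *ICML*, 1995.

[9] T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 2010.

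[10] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[11] D. J. Lizotte. Convergent fitted value iteration with linear function approximation. In *NIPS*, 2011.

[12] D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[13] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[14] R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, 2nd edition, 2012.

[15] B. W. Silverman. Spline smoothing: The equivalent variable kernel method. *Annals of Statistics*, 12(3):898–916, 1984.

[16] G. Song, H. Zhang, and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. *Applied and Computational Harmonic Analysis*, 34:96–116, 2013.
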